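# A REMARK ON OPEN DIFFERENCES OF CLOSED CONVEX SETS IN BANACH SPACES CONTAINING NEITHER $c_0$ NOR $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Banach space with separable dual, saturated with copies of $\ell_2$, in which the difference of two bounded closed convex sets is open. The two sets may be symmetric bodies, or one of them may have the Radon–Nikodym property. The same space carries two continuous convex functions with everywhere finite conjugates whose infimal convolution is exact at no point. A separable hereditarily indecomposable example is also obtained.

**Keywords** Difference of convex sets, Infimal convolution, Antiproximinal set, Thin set

**2020 MR Subject Classification** 46B20, 46B03, 46B22, 52A41

## §1. Introduction

Let $E$ be a real Banach space. By a *body* we mean a bounded closed convex set with nonempty interior. From the duality theorem of Attouch and Brezis [3], F. Zhou [12] derived the following statements.

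**Theorem 1.1.**[12] *Let $E$ be reflexive.*

(1) *If $A,B\subset E$ are closed and convex, and $A$ is bounded, then $A-B$ is closed.*

(2) *If $\Phi,\Psi$ are proper lower semi-continuous convex functions and $\bigcup_{\lambda\ge0}\lambda(D(\Phi^*)-D(\Psi^*))$ is a closed linear subspace, then $\Phi\Box\Psi$ is exact.*

By James' theorem, both statements fail in every nonreflexive space. Thus the remark in [12] about general Banach spaces cannot apply to (1). One may still hope to save something. Does $A-B$ contain at least one of its boundary points? Is $\Phi\Box\Psi$ exact at one point at least?

If $B$ is the unit ball and $A$ is closed and convex, then $A-B$ is open exactly when $A$ is *antiproximinal*, that is, when no point outside $A$ has a nearest point in $A$. Edelstein and Thompson [9] found an antiproximinal symmetric body in $c_0$. Antiproximinal bodies also exist in infinite dimensional spaces of continuous functions; see [4] and the survey [7]. Borwein, Jiménez-Sevilla and Moreno [5] proved that a space with a complemented copy of $c_0$ has an antiproximinal body for some equivalent norm, and a symmetric one if the space is separable. They also proved that such pairs of norms cannot exist in a space with the convex point of continuity property.

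All published examples known to us lie in spaces containing $c_0$. It is therefore natural to try to replace reflexivity by one of its usual substitutes: the absence of both $c_0$ and $\ell_1$, perhaps with a separable dual and a reflexive subspace in every subspace. Our main result shows that these assumptions together give neither a boundary point nor a point of exactness.

**Theorem 1.2.** *Let $1<p<\infty$. There exist*

(i) *a Banach space $X_p$ with separable dual, every infinite dimensional closed subspace of which contains a copy of $\ell_p$,*

(ii) *a separable hereditarily indecomposable Banach space $X_{hi}$,*

*such that every Banach space $E$ containing an isomorphic copy of $X_p$, of $X_{hi}$ or of $c_0$ has the following properties.*

(1) *There are a symmetric body $A$, a body $B$, and a nonempty bounded closed convex set $K$ with the Radon–Nikodym property, such that $A-B$ and $K-B$ are open.*

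(2) *If $E$ is separable, one can take $B=TA$, where $T$ is an automorphism of $E$ arbitrarily close to the identity. In particular $B$ is then symmetric.*

(3) *There are continuous convex functions $\Phi,\Psi:E\to\mathbb R$ with $D(\Phi^*)=D(\Psi^*)=E^*$ such that $\Phi\Box\Psi$ is exact at no point.*

Neither $X_p$ nor $X_{hi}$ contains $c_0$ or $\ell_1$, and $X_{hi}$ contains no unconditional basic sequence at all. Even for spaces containing $c_0$, statement (1) removes the complementation hypothesis of [5]; related renormings, under a countable norming hypothesis, appear in [10]. A *space* with the Radon–Nikodym property has no bounded closed convex antiproximinal subset (see [4, 7]). The set $K$ shows that it is not enough to assume this property of the *set*.

In $c_0$ and similar spaces one can say exactly how far the hypothesis on $A$ can be weakened, if it is to pass to closed convex subsets.

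**Theorem 1.3.** *Let $E$ have Pełczyński's property $(u)$ and contain no copy of $\ell_1$; for example, let $E$ be a closed subspace of $c_0$. If a bounded closed convex set $D\subset E$ is not weakly compact, then there are a nonempty closed convex set $A\subset D$ and a body $B$ such that $A-B$ is open.*

If $D$ is weakly compact, all these differences are of course closed.

§2 collects the tools we need. Theorem 1.2 is proved in §3 and Theorem 1.3 in §4. A standard interpolation argument is recalled in the Appendix.

## §2. Preliminaries

We write $B_E$ for the closed unit ball of $E$, $D(\Phi)$ for the effective domain of $\Phi$, and $\Phi^*$ for its conjugate. The infimal convolution
$$\Phi\Box\Psi(x)=\inf_{y\in E}\{\Phi(x-y)+\Psi(y)\}$$
is *exact at* $x$ if the infimum is attained. For a nonempty set $A\subset E$, let $\mathrm{NA}(A)$ be the set of $f\in E^*$ which attain their supremum on $A$.

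**Lemma 2.1.** (1) *If $A$ is nonempty and convex, $C$ is a body and $\mathrm{NA}(A)\cap\mathrm{NA}(C)=\{0\}$, then $A+C$ is open.*

(2) *Let $|\cdot|$ be an equivalent norm, and let $\varphi\in E^*$ satisfy $\varphi\le\frac12|\cdot|$. Then $C=\{x:|x|+\varphi(x)\le1\}$ is a body. Every nonzero $f\in\mathrm{NA}(C)$ has the form $f=\lambda(g+\varphi)$, where $\lambda>0$, $g\le|\cdot|$, and $g(x)=|x|$ for some $x\ne0$.*

**Proof.** (1) The convex set $A+C$ has interior points. If $a+c$ is not one of them, some $f\neq0$ attains its supremum on $A+C$ at $a+c$. Then $f$ attains its supremum on $A$ at $a$ and on $C$ at $c$.

(2) The gauge $|\cdot|+\varphi$ of $C$ lies between $\frac12|\cdot|$ and $\frac32|\cdot|$. If $f\ne0$ attains its supremum $\lambda$ on $C$ at $x$, then $\lambda>0$, $|x|+\varphi(x)=1$ and $f\le\lambda(|\cdot|+\varphi)$. Take $g=f/\lambda-\varphi$. ∎

A bounded closed convex symmetric subset $V$ of a Banach space $Z$ is *thin* if, for every infinite dimensional closed subspace $L\subset Z$, there is $\varepsilon>0$ such that
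$$B_L\not\subset\lambda V+\varepsilon B_Z\qquad\text{for all }\lambda>0 .$$
An infinite dimensional Banach space is *hereditarily indecomposable* if none of its closed subspaces is the topological direct sum of two infinite dimensional closed subspaces.

**Lemma 2.2.** *Let $Z^*$ be separable, and let $V\subset Z$ be thin with infinite dimensional span. There is a Banach space $X$, continuously embedded in $Z$, which contains $V$ as a bounded set. It can be chosen to satisfy either one of the following:*

(1) *$X^*$ is separable and every infinite dimensional closed subspace of $X$ contains $\ell_p$, for a prescribed $1<p<\infty$;*

(2) *$X$ is hereditarily indecomposable.*

Part (1) is Neidinger's application [11] of the interpolation method of Davis, Figiel, Johnson and Pełczyński [8]; its proof is in the Appendix. Part (2) is the interpolation theorem of Argyros and Felouzis [1], which we quote.

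Finally, a bounded closed convex set has the Radon–Nikodym property if and only if every martingale of simple functions with values in it converges almost everywhere (see [6]). This property is preserved by affine homeomorphisms between such sets, and all bounded closed convex subsets of $\ell_1$ have it.

## §3. Proof of Theorem 1.2

We construct a convex set $W$ in which any two points can be moved, with both signs, in a common direction. The cube of $c_0$ has this property, but we need $W$ to be thin. For this purpose each direction will carry an approximate record of the two points for which it was made.

Convex subsets of $c_0$ generated by successively adding new directions were studied by Argyros, Odell and Rosenthal [2]. The idea of comparing a body with its image under an automorphism comes from [9].

**Step 1. The set $W$.** We define finite sets $\Delta_n,\Gamma_n$ and finite dimensional spaces $Z_n$ by induction on $n\ge1$. Let $P_n$ be the set of pairs $(a,b)$ of vectors of norm at most $2$ in $Z_1\oplus_\infty\dots\oplus_\infty Z_{n-1}$, with $P_1=\{(0,0)\}$. By compactness there are a finite set $\Delta_n\subset P_n$ and a map $\nu_n:P_n\to\Delta_n$ which moves each of the two components by at most $1/n$. Put
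$$\Gamma_n=\Delta_1\times\dots\times\Delta_n ,$$
and let $Z_n$ be the $\ell_\infty$-sum of $n$ copies of $\ell_1(\Gamma_n)$.

Let $Z$ be the $c_0$-sum of the $Z_n$. A vector $x\in Z$ has coordinates $x(i,n,\gamma)$, where $1\le i\le n$ and $\gamma\in\Gamma_n$, and
$$\|x\|_Z=\max_{i\le n}\sum_{\gamma\in\Gamma_n}|x(i,n,\gamma)|,$$
the maximum being over all such pairs $(i,n)$. We call $i$ the *row* and $n$ the *level*. Let $e_{i,n,\gamma}$ be the unit vectors, $R_i$ the projection onto row $i$, and $Q_n$ the projection onto the levels $\le n$, with $Q_0=0$. Each $Z_n$ is polyhedral, so $Z$ embeds isometrically in $c_0$. In particular $Z^*$ is separable.

For $a,b\in2B_Z$ define
$$\gamma_m(a,b)=\big(\nu_l(Q_{l-1}a,Q_{l-1}b)\big)_{l=1}^m\in\Gamma_m .$$
Thus $\gamma_{m'}(a,b)$ extends $\gamma_m(a,b)$ when $m'>m$. If $i\le n$ and $a,b$ are supported on levels $<n$, put
$$h(i,n,a,b)=\sum_{m=i}^n e_{i,m,\gamma_m(a,b)} .\tag{3.1}$$
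This vector has norm one and lies in row $i$.

Let $V_0$ be the set of finitely supported vectors of $2B_Z$. Call $V\subset V_0$ *stable* if it is convex, symmetric, contains $0$, and satisfies
$$a,b\in V,\quad\|R_ia\|_Z\le1,\quad\|R_ib\|_Z\le1\quad\Longrightarrow\quad a\pm h,\ b\pm h\in V\tag{3.2}$$
whenever $h=h(i,n,a,b)$ is defined. The set $V_0$ is stable, since adding $\pm h$ changes only row $i$. Let $W$ be the intersection of all stable sets. It is stable.

A vector $h(i,n,a,b)$ with $a,b\in W$ as in (3.2) will be called a *move of row $i$*. Moves belong to $\operatorname{span}W$. Since $h(i,i,0,0)$ is a move for every $i$, this span has countably infinite dimension.

**Step 2. Thinness.** The following lemma is the main point of the proof.

**Lemma 3.1.** *The closure $\overline W$ of $W$ in $Z$ is thin.*

**Proof.** Put $\varepsilon=1/24$. Suppose that $B_L\subset\lambda\overline W+\varepsilon B_Z$ for some $\lambda>0$ and some infinite dimensional closed subspace $L$. Fix an integer $N\geq1$.

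Choose inductively integers $N=n_0<n_1<\dots<n_N$ and unit vectors $v_k\in L$ such that $Q_{n_{k-1}}v_k=0$ and $u_k=Q_{n_k-1}v_k$ satisfies $\|u_k-v_k\|_Z<\varepsilon/N$. Then $\|u_k\|_Z=1$, and $u_k$ is supported on levels strictly between $n_{k-1}$ and $n_k$. For every $\sigma\in\{-1,1\}^N$ we have $\sum\sigma_kv_k\in2B_L$, and therefore
$$u_\sigma:=\sum_{k=1}^N\sigma_ku_k\in2\lambda\overline W+3\varepsilon B_Z .\tag{3.3}$$

Choose $i_k\le m_k$, with $n_{k-1}<m_k<n_k$, such that $\sum_\gamma|u_k(i_k,m_k,\gamma)|=1$. For $G\subset\Gamma_{m_k}$ define
$$f_{k,G}(x)=\sum_{\gamma\in G}\operatorname{sgn}u_k(i_k,m_k,\gamma)\Big[x(i_k,m_k,\gamma)-\sum_{\substack{\gamma'\in\Gamma_{n_k}\\ \gamma'\text{ extends }\gamma}}x(i_k,n_k,\gamma')\Big].$$
This functional has norm at most $2$ and involves only the levels $m_k$ and $n_k$. All the $u_l$ vanish on level $n_k$, so
$$f_{k,G}(u_k)=\sum_{\gamma\in G}|u_k(i_k,m_k,\gamma)|,\qquad f_{k,G}(u_l)=0\quad(l\ne k).\tag{3.4}$$
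Let $h=h(i,n,a,b)$. If $i=i_k$ and $n\ge n_k$, the two terms in each bracket cancel at $x=h$. Hence $|f_{k,G}(h)|\le1$ in all cases, and
$$f_{k,G}(h)\ne0\quad\Longrightarrow\quad m_k\le n<n_k\ \text{ and }\ \gamma_{m_k}(a,b)\in G .\tag{3.5}$$

Now let the signs $\sigma_k$ be independent and uniformly distributed. For $\gamma\in\Gamma_m$, write $(a_\gamma,b_\gamma)\in\Delta_m$ for its last entry. Starting with $F_0=0$, define
$$G_k=\big\{\gamma\in\Gamma_{m_k}:\ |F_{k-1}(a_\gamma)|\le8\sqrt N,\ \ |F_{k-1}(b_\gamma)|\le8\sqrt N\big\},$$
$$F_k=F_{k-1}+\sigma_kf_{k,G_k}.$$
The set $G_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. For fixed $x\in2B_Z$, the sequence $F_k(x)$ is therefore a martingale with increments bounded by $4$, and $\mathbb E\,F_k(x)^2\le16N$. By Chebyshev's inequality, each fixed $\gamma\in\Gamma_{m_k}$ belongs to $G_k$ with probability at least $1-\frac14-\frac14=\frac12$. By (3.4), $\mathbb E\,F_N(u_\sigma)\ge N/2$. Fix a choice of signs for which
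$$F_N(u_\sigma)\ge N/2 .\tag{3.6}$$

We claim that
$$|F_N(x)|\le M:=8\sqrt N+7\qquad(x\in W).\tag{3.7}$$
It suffices to show that $V=\{x\in W:|F_N(x)|\le M\}$ satisfies (3.2), for then $V$ is stable. Let $a,b\in V$ and $h=h(i,n,a,b)$ be as in (3.2). If $F_N(h)=0$, the conclusion is clear.

Otherwise, by (3.5), there is exactly one $k$ with $f_{k,G_k}(h)\ne0$. For this $k$ we have $n<n_k$ and $\gamma:=\gamma_{m_k}(a,b)\in G_k$. Since $a$ is supported on levels $<n$, the functionals $f_{l,G_l}$ with $l>k$ vanish at $a$. The functional $F_{k-1}$ involves only levels $<m_k$ and has norm at most $2N$. Also
$$\|Q_{m_k-1}a-a_\gamma\|_Z\le1/m_k\le1/N .$$
Thus $|F_{k-1}(a)|\le8\sqrt N+2$, and
$$|F_N(a\pm h)|\le|F_{k-1}(a)|+|f_{k,G_k}(a)|+|f_{k,G_k}(h)|\le8\sqrt N+2+4+1=M .$$
The same argument applies to $b$. This proves (3.7).

From (3.3), (3.6), (3.7) and $\|F_N\|\le2N$ we obtain
$$N/2\le2\lambda(8\sqrt N+7)+N/4 ,$$
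which is false for large $N$. ∎

Apply Lemma 2.2 to $\overline W$. Let $X_p$ be the space given by part (1). Let $X_{hi}$ be the closed linear span of $W$ in the space given by part (2). Then (i) and (ii) of Theorem 1.2 hold.

Now let $E$ contain a copy of $X_p$, $X_{hi}$ or $c_0$. After rescaling the embedding, we may regard $\operat{span}W$ as a linear subspace of $E$ in such a way that
$$W\text{ is bounded in }E,\qquad\|x\|_Z\le\|x\|_E\quad(x\in\operatorname{span}W).\tag{3.8}$$
Only (3.8) is used from now on. Closures and functionals refer to $E$.

**Step 3. The sets $A$ and $K$.** Put
$$A=\overline{W+\tfrac14B_E}.$$
This is the unit ball of an equivalent norm $|\cdot|$. Since $\operatorname{span}W$ has countable dimension, we can fix a countable dense subset $W'$ of $W$ containing $0$.

**Lemma 3.2.** *For every $g\in\mathrm{NA}(A)$ there are an integer $i(g)$ and a sequence $(b_j)$ in $W'$ such that $g(b_j)\to\sup_Wg$ and $\|R_ib_j\|_Z\le1$ for all $j$ and all $i\ge i(g)$.*

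**Proof.** Let $g$ attain its supremum on $A$ at $x$. Choose $b_j\in W'$ and $z_j\in B_E$ such that $b_j+z_j/4\to x$, with every term within $1/4$ of $x$. Since $g(x)=\sup_Wg+\|g\|/4$, we have $g(b_j)\to\sup_Wg$. Moreover $\|b_j-x\|_E\le1/2$, so $\|b_j-b_1\|_Z\le1$ by (3.8). Finally, $R_ib_1=0$ for all large $i$. ∎

For $i\le n$, the functional $x\mapsto\sum_\gamma x(i,n,\gamma)$ on $\operatorname{span}W$ has norm at most one by (3.8). Extend it to $\lambda_{i,n}\in B_{E^*}$, and put $\tau_i=\lambda_{i,i}$. By (3.1),
$$\tau_l(h)=\delta_{li}\qquad\text{for every move }h\text{ of row }i.\tag{3.9}$$
Also $\max_{i\le n}|\lambda_{i,n}(x)|\to0$ as $n\to\infty$ for each $x\in\operatorname{span}W$. By equicontinuity,
$$\max_{i\le n}|\lambda_{i,n}|\to0\quad\text{uniformly on compact subsets of }\overline{\operatorname{span}}\,W.\tag{3.10}$$

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$. Note that $\min I_r\to\infty$. For each $r$ we define a countable rooted tree $\mathcal T_r$, and a vector $y_s\in W$ for each node $s$.

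The root has depth $0$ and vector $0$. Let $s$ have depth $k-1$, and let $i$ be the $k$-th element of $I_r$. For every $b\in W'$ with $\|R_ib\|_Z\le1$, the node $s$ has one child $t$, and we put
$$i_t=i,\qquad y_t=y_s+h(i,n_t,y_s,b).$$
The integers $n_t$ are chosen large enough for this to be defined, and pairwise distinct over the whole forest $\mathcal T=\bigcup_r\mathcal T_r$. This can be done by enumerating $\mathcal T$ so that parents precede their children. Since $R_iy_s=0$, (3.2) gives $y_t\in W$. Define
$$\Sigma=\{\mu\in\ell_1(\mathcal T):\ \mu\ge0,\ \ \mu(\mathcal T_r)=2^{-r}\text{ for all }r\},$$
$$Y\mu=\sum_s\mu_sy_s,\qquad K=Y(\Sigma).$$
The operator $Y:\ell_1(\mathcal T)\to E$ is bounded, so $K$ is nonempty, bounded and convex.

**Lemma 3.3.** *The set $K$ is closed and $Y:\Sigma\to K$ is an affine homeomorphism. Hence $K$ has the Radon–Nikodym property.*

**Proof.** Write $t\preceq s$ if $t$ is $s$ or an ancestor of $s$. Each row is used at most once along a branch. Therefore
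$$\lambda_{i,n}(Y\mu)=\mu\{s:\ i_t=i\text{ and }n_t\ge n\text{ for some non-root }t\preceq s\}.\tag{3.11}$$
As the $n_t$ are distinct, $(\lambda_{i_t,n_t}-\lambda_{i_t,n_t+1})(Y\mu)$ is the mass of the subtree at $t$. These masses, together with $\mu(\mathcal T_r)=2^{-r}$, determine $\mu$. So $Y$ is injective on $\Sigma$.

Suppose that $\mu^j\in\Sigma$ and that $Y\mu^j$ converges. We show that, uniformly in $j$, almost all the mass of $\mu^j$ lies on a finite set.

First discard the trees with $r>r_0$, whose total mass is $2^{-r_0}$. In each remaining tree $\mathcal T_r$, the nodes of depth $\ge k$ have mass $\lambda_{i,i}(Y\mu^j)$, where $i$ is the $k$-th element of $I_r$. By (3.10) this is uniformly small for large $k$, and we discard these nodes too.

The nodes left use only finitely many rows. By (3.10) and (3.11), those among them with $n_s\ge n$ have uniformly small total mass for large $n$. Only finitely many nodes remain.

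Thus $(\mu^j)$ is relatively compact in the closed set $\Sigma$. It follows that $K$ is closed and that $Y^{-1}$ is continuous on $K$. ∎

**Step 4. Functionals which attain no supremum.** Call $f\in E^*$ *increasing* if there is $g\in\mathrm{NA}(A)$ such that, for infinitely many $r$, the following holds:
$$\text{for each }i\in I_r,\ f-g\text{ takes a constant value }c_i>0\text{ on the moves of row }i.\tag{3.12}$$

**Lemma 3.4.** *An increasing functional belongs neither to $\mathrm{NA}(A)$ nor to $\mathrm{NA}(K)$.*

**Proof.** Let $g$ satisfy (3.12), and let $(b_j)$ be given for $g$ by Lemma 3.2. If $b_j\pm h\in W$, then
$$|g(h)|\le\sup_Wg-g(b_j).\tag{3.13}$$

Suppose that $f\in\mathrm{NA}(A)$, and let $(a_j)$ be given for $f$ by Lemma 3.2. Choose $r$ as in (3.12) with $\min I_r\ge\max\{i(f),i(g)\}$, and fix $i\in I_r$. Choose integers $n_j$ so large that $h_j=h(i,n_j,a_j,b_j)$ is defined. Then $a_j\pm h_j$ and $b_j\pm h_j$ belong to $W$. By (3.13) and its analogue for $f$, both $g(h_j)$ and $f(h_j)$ tend to $0$. This contradicts $(f-g)(h_j)=c_i>0$.

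Next let $\mu\in\Sigma$. Choose $r$ as in (3.12) with $\min I_r\ge i(g)$, and choose $s\in\mathcal T_r$ with $\mu_s>0$. Let $i\in I_r$ be the row used by the children of $s$. Each $b_j$ determines a child $t_j$ of $s$, and $h_j=y_{t_j}-y_s$ is a move with $b_j\pm h_j\in W$. By (3.13),
$$f(h_j)=g(h_j)+c_i\to c_i>0 .$$
For large $j$, transferring the mass $\mu_s$ from $s$ to $t_j$ keeps $\mu$ in $\Sigma$ and strictly increases $f(Y\mu)$. Hence $f\notin\mathrm{NA}(K)$. ∎

**Step 5. Conclusion.** Put $\varphi=c\sum_i2^{-i}\tau_i$, where $c>0$ is so small that $\varphi\le\frac12|\cdot|$. By (3.9), $g+\lambda\varphi$ is increasing for every $g\in\mathrm{NA}(A)$ and every $\lambda>0$.

*Proof of (1).* Let $C=\{x:|x|+\varphi(x)\le1\}$. By Lemma 2.1(2), every nonzero element of $\mathrm{NA}(C)$ is increasing. By Lemmas 3.4 and 2.1(1), the sets $A+C$ and $K+C$ are open. Take $B=-C$.

*Proof of (2).* Let $(v_r)$ be dense in the unit sphere of $E$. Define
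$$Sx=\sum_r\sum_{i\in I_r}2^{-i}\tau_i(x)\,v_r,\qquad T=I-\theta S,$$
where $0<\theta<1$. Since $\|S\|\le1$, the operator $T$ is an automorphism and $\|T-I\|\le\theta$.

Let $0\ne f\in\mathrm{NA}(TA)$. Then $g=T^*f$ belongs to $\mathrm{NA}(A)$. On every move of row $i\in I_r$, the functional $f-g$ equals $\theta2^{-i}f(v_r)$. Since $f(v_r)>0$ for infinitely many $r$, $f$ is increasing. Thus $A+TA$ and $K+TA$ are open, and $TA=-TA$.

*Proof of (3).* Put
$$\Phi(x)=\tfrac12|x|^2,\qquad\Psi(x)=\tfrac12|x|^2+\varphi(x).$$
Both functions are continuous and convex, with everywhere finite conjugates. Suppose that $y$ attains the infimum defining $\Phi\Box\Psi(x)$. The sum rule for continuous convex functions gives $f\in\partial\Phi(x-y)$ and $g\in\partial\Phi(y)$ with $f=g+\varphi$. Every subgradient of $\frac12|\cdot|^2$ belongs to $\mathrm{NA}(A)$. So $f$ is increasing and belongs to $\mathrm{NA}(A)$, contrary to Lemma 3.4. This completes the proof of Theorem 1.2. ∎

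**Remark 3.1.** The space $\ell_1$ is avoided because the record of a pair $(a,b)$ is spread over finite dimensional levels. The price is that a move may depend on parts of $a$ and $b$ which a given level does not record. The second term in $f_{k,G}$ cancels the moves long enough for this to affect later blocks.

**Remark 3.2.** The map $x\mapsto(\tau_i(x))_i$ sends the closed linear span of $W$ onto $c_0$. Indeed, the image of $W$ contains every finitely supported sequence of signs. We do not know whether a separable space with two bounded closed convex sets whose difference is nonempty and open must have a quotient isomorphic to $c_0$. Nor do we know whether it can have finite cotype.

## §4. Proof of Theorem 1.3

By the theorems of Eberlein–Šmulian and Rosenthal, $D$ contains a weak Cauchy sequence which is not weakly convergent. In a space with property $(u)$, such a sequence has a convex block basis equivalent to the summing basis of $c_0$ (see [13]). Thus there are $s_0,s_1,\dots\in D$ whose differences $e_k=s_k-s_{k-1}$ are equivalent to the unit vector basis of $c_0$.

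Let $H$ be the closed linear span of the $e_k$. Extend their coordinate functionals to $e_k^*\in E^*$ with $\|e_k^*\|\le M$ for all $k$. The formula
$$|x|=\max\Big\{\sup_k|e_k^*(x)|,\ 2M\operatorname{dist}(x,H)\Big\}$$
defines an equivalent norm on $E$, and
$$\limsup_k|e_k^*(x)|\le M\operatorname{dist}(x,H)\le\tfrac12|x| .$$
Hence, if $x\ne0$ and $k$ is large, $|x+te_k|=|x|$ for all sufficiently small $|t|$. It follows that any $g\in E^*$ with $g\le|\cdot|$ and $g(x)=|x|$ vanishes on $e_k$ for all large $k$.

Put $\varphi=\sum_k2^{-k-1}e_k^*$ and $C=\{x:|x|+\varphi(x)\le1\}$. By Lemma 2.1(2), every nonzero $f\in\mathrm{NA}(C)$ satisfies
$$f(e_k)>0\qquad\text{for all large }k.\tag{4.1}$$
Now let
$$A=\Big\{s_0+\sum_{k\ge1}t_ke_k:\ 1\ge t_1\ge t_2\ge\cdots,\quad t_k\ge2^{-k},\quad t_k\to0\Big\}.$$
This set is nonempty, closed and convex. The partial sums of its elements are convex combinations of the $s_k$, so $A\subset D$.

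For any $a\in A$, the inequality $t_{k-1}>t_k$ holds for infinitely many $k$. For each such $k$ we have $a+\varepsilon e_k\in A$ when $\varepsilon>0$ is small. Therefore no functional satisfying (4.1) belongs to $\mathrm{NA}(A)$. By Lemma 2.1(1), $A+C$ is open, and we take $B=-C$. ∎

## Appendix

**Proof of Lemma 2.2(1).** Let $\|\cdot\|_n$ be the gauge of $2^nV+2^{-n}B_Z$, for $n\ge1$. It is an equivalent norm on $Z$. Put
$$X=\Big\{x\in Z:\ \|x\|_X=\Big(\sum_n\|x\|_n^p\Big)^{1/p}<\infty\Big\}.$$
The inclusion of $X$ in $Z$ is continuous. We have $V\subset B_X$, since $\|v\|_n\le2^{-n}$ for $v\in V$. The space $X$ is isometric to the closed diagonal subspace of the $\ell_p$-sum of the spaces $(Z,\|\cdot\|_n)$. That sum has a separable dual, and hence so does $X$.

Let $L$ be an infinite dimensional closed subspace of $X$. Suppose that $\|x\|_X<\kappa\|x\|_Z$ for some $\kappa$ and all nonzero $x\in L$. Then $L$ is closed in $Z$, and
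$$L\cap B_Z\subset\kappa2^nV+\kappa2^{-n}B_Z\qquad\text{for every }n,$$
contrary to thinness.

So there are $x_k\in L$ with $\|x_k\|_X=1$ and $\|x_k\|_Z\to0$. Then $\|x_k\|_n\to0$ for each fixed $n$. By the gliding hump argument, a subsequence is an arbitrarily small perturbation of a normalized disjointly supported sequence in the $\ell_p$-sum. This subsequence is equivalent to the unit vector basis of $\ell_p$. ∎
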